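\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}
\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\al{\alpha}
\def\be{\beta}
\def\pa{\partial}
\def\ep{\epsilon}
\def\la{\lambda}
\def\La{\Lambda}
\def\om{\omega}
\def\Om{\Omega}
\def\Si{\Sigma}
\def\Ga{\Gamma}
\def\dv{\operatorname{div}}

\begin{document}

\title{Dynamic law of large numbers with Lipschitz transition rates:
sharp errors for typical and random initial states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bias of the deterministic approximation to $N$ mean-field interacting
agents with finitely many states, on a fixed time interval, when the rates and
the observable are Lipschitz. The known bound $N^{-1/2}$ cannot be improved
uniformly in the initial state. We prove that for almost every initial state the
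bias is $o(N^{-1/2})$ and is square summable in $N$. If the drift and the
observable are differences of Lipschitz convex functions, it is $O(1/N)$ almost
everywhere and in the mean. If the initial state is random, with a bounded
density in $H^{1/2}$, the rate $1/N$ holds whenever the drift and the observable
also belong to $H^{3/2}$. The index $3/2$ is sharp: there is a time-homogeneous
four-state model with $C^{1,1/2}$ rates, a smooth initial density and a linear
observable whose bias has exact order $N^{-1}\log N$.
\end{abstract}

\section{Introduction: the model and the main results}

Consider $N$ agents, each occupying one of $d$ states and jumping from $i$ to $j$
at a rate $Q_{ij}(t,x)$ that depends on the vector $x$ of current frequencies.
For large $N$ the frequencies $X^N_x(t)$ stay close to the solution $X_x(t)$ of the
kinetic equation
\[
\dot x=g_t(x)=xQ(t,x).
\]
This is the dynamic law of large numbers (LLN). For an observable $f$ and a
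horizon $T$ its accuracy is measured by the \emph{bias}
\[
E_N(x)=\E f(X^N_{x(N)}(T))-f(X_x(T)),
\]
where $x(N)$ is the initial state $x$ rounded to the lattice of step $1/N$.

The theory of nonlinear Markov games of Kolokoltsov and Malafeyev \cite{KM} rests
on two estimates, both uniform in $x$. The bias is $O(1/N)$ for $Q$ and $f$ of
class $C^2$ (Theorem 2.4.1 there), and $O(N^{-1/2})$ for Lipschitz $Q$ and $f$
(Theorem 2.5.1 there). The gap between them matters in applications. A budget
constraint of a major player, or a capacity constraint, puts a kink into the drift
$g$, and then only the weaker estimate applies.

The uniform exponent $1/2$ is optimal. We show, however, that it describes only
exceptional initial states. Throughout the paper the state space is finite, the
horizon is fixed, and $Q$ and $f$ are Lipschitz in $x$.

(1) \emph{No further assumptions.} We have $E_N(x)=o(N^{-1/2})$ for almost every $x$,
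and $\sum_N\|E_N\|_2^2<\infty$. Moreover, each $L^p$ norm of $E_N$ is
controlled by the second $L^p$-moduli of smoothness of $g$ and $f$. For
$p=\infty$ this gives back both rates of \cite{KM}.

(2) \emph{Drifts with kinks.} Let $g_t$ and $f$ be differences of uniformly Lipschitz
convex functions. Then $E_N(x)=O(1/N)$ for almost every $x$, and $\|E_N\|_1=O(1/N)$.
The initial states at which the exponent $1/2$ cannot be raised form a set of
Hausdorff codimension at least one.

(3) \emph{Random initial states.} Let the initial state have a bounded density $\rho$,
so that the bias is $\int\rho E_N\,dx$. It is $O(1/N)$ if $g$ and $f$ belong to
$H^{3/2}$ and $\rho\in H^{1/2}$. If $\rho$ and the single scalar function $\dv g$
have bounded variation, it is $O(1/N)$ for every Lipschitz $f$.

For $g,f\in C^{1,\al}$ with $0<\al<1$, and $\rho$ bounded and of bounded variation,
our upper bounds are the following.
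\[
\begin{array}{l|ccc}
 & \al<1/2 & \al=1/2 & \al>1/2\\ \hline
\|E_N\|_p,\ 1\le p\le\infty & N^{-(1+\al)/2} & N^{-3/4} & N^{-(1+\al)/2}\\
\left|\int\rho E_N\,dx\right| & N^{-1/2-\al} & N^{-1}\log N & N^{-1}
\end{array}
\]
Each entry larger than $1/N$ is attained by a time-homogeneous four-state model
with a linear observable and a smooth $\rho$. Thus for random initial states the
critical smoothness for the rate $1/N$ is $3/2$ rather than $2$.

The reason for (3) is that the error of the generator is an operator of second
order, and its derivatives can be shared between the transported observable and
the transported density. The gradient of the former inherits the regularity of
$Dg$, the latter inherits that of $\dv g$, and the two regularities add up.

Sections \ref{secchain} and \ref{secmod} contain the tools. The upper bounds are
proved in order of increasing difficulty in Sections \ref{secLp}--\ref{secrandom},
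and the lower bounds in Section \ref{seclower}. Section \ref{secprin} treats a
major player. Earlier work and the origin of the methods are discussed in Section
\ref{secnotes}.

\section*{Basic notation}

We put $m=d-1$ and omit the last frequency, so that the state space is
$\Si=\{x\in\R^m_+:x_1+\dots+x_m\le1\}$ and $x(N)=\lfloor Nx\rfloor/N$
coordinatewise. The vectors $e_1,\dots,e_m$ form the standard basis, and $e_d=0$.

We write $|\cdot|$ for Euclidean norms, $B(x,r)$ for open balls, $D$ for the
derivative in $x$, $(F,G)=\int FG\,dx$, and $\|\cdot\|_p$ for the norm of
$L^p(\R^m)$. The function $E_N$ is set to zero outside $\Si$. The symbols $H^s$ and
$BV$ denote the $L^2$-Sobolev spaces and the functions of bounded variation.
The moduli of smoothness are
\[
\om(F,r)_p=\sup_{|h|\le r}\|F(\cdot+h)-F\|_p,\qquad
\om_2(F,r)_p=\sup_{|h|\le r}\|F(\cdot+h)-2F+F(\cdot-h)\|_p .
\]

Constants $C$ may depend on $d$, $T$ and the bounds in the hypotheses, including
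the sup norms, Lipschitz constants and supports of the extensions fixed below.
They never depend on $N$, $x$ or $r$. We do not track their growth in $d$ and $T$.

\section{Preliminaries: mean-field interacting systems}
\label{secchain}

The following condition is always in force.

(L) The $Q$-matrices $Q(t,x)$, $t\in[0,T]$, $x\in\Si$, are bounded, measurable in
$t$, and Lipschitz in $x$ uniformly in $t$. The function $f$ is Lipschitz on $\Si$.

For $k=(i,j)$ with $i\ne j$ put $v_k=e_j-e_i$, $\pa_k=v_k\cdot D$ and
$\la_k(t,x)=x_iQ_{ij}(t,x)$. Then $g_t=\sum_k\la_kv_k$, and the generators of the chain
and of the kinetic equation are
\[
L^N_tF(x)=N\sum_k\la_k(t,x)[F(x+v_k/N)-F(x)],\qquad \La_tF=g_t\cdot DF.
\]

We fix extensions of $f$ and $g_t$ to $\R^m$ that are measurable in $t$, uniformly
Lipschitz, and supported in a fixed ball. Smoothness conditions will refer to these
extensions, and any choice of them is allowed. Data given near $\Si$ can simply be
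multiplied by a smooth cutoff. In general one can first apply Stein's extension operator
\cite[Chapter VI]{Stein}, which is bounded on $W^{n,p}$ for all $n$ and $1\le p\le\infty$.

The rates can be extended consistently with $g$. Take any nonnegative, uniformly
Lipschitz extensions $\tilde\la_k$ supported in a fixed ball. The field
$R=g-\sum\tilde\la_kv_k$ vanishes on $\Si$. Add $R_i^+$ to the rate of the jump $e_i$,
and $R_i^-$ to the rate of the jump $-e_i$. The resulting rates, again denoted by $\la_k$,
satisfy $g=\sum\la_kv_k$ on $\R^m$. The chain can now start anywhere in $\R^m$, and
its law is unchanged for lattice starting points in $\Si$.

Let $U_N^{s,t}$ be its transition operators. Let $X_{s,t}$ be the flow of $g$ from time
$s$ to time $t$, and $U^{s,t}F=F\circ X_{s,t}$. The maps $X_{s,t}$ are uniformly
bi-Lipschitz, and $X_x(t)=X_{0,t}(x)$ remains in $\Si$ if $x\in\Si$.

\begin{prop}\label{propchain}
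(i) The operators $U_N^{s,t}$ and $U^{s,t}$ increase Lipschitz constants by a factor of at
most $C$.

(ii) For continuous compactly supported $F$ and $1\le p\le\infty$,
\[
\|U_N^{s,t}F\|_p+\|U^{s,t}F\|_p\le C\|F\|_p.
\]

(iii) $\E\sup_{t\le T}|X^N_y(t)-X_x(t)|^2\le C(|x-y|^2+1/N)$.
\end{prop}

\begin{proof}
For $U^{s,t}$ both claims follow from the bi-Lipschitz property.

(i) Couple two copies $X,X'$ of the chain so that they make the jump $v_k/N$ together at
rate $N\min(\la_k(t,X),\la_k(t,X'))$. Only one of them makes this jump at a rate of at most
$CN|X-X'|$, and then their distance changes by at most $C/N$. By Gronwall's lemma,
$\E|X-X'|$ grows at most exponentially.

(ii) For $F\ge0$,
\[
\int L^N_sF\,dx=\int F(x)\sum_kN[\la_k(s,x-v_k/N)-\la_k(s,x)]\,dx\le C\int F\,dx.
\]
The backward equation and Gronwall's lemma give the case $p=1$. For $1<p<\infty$ use
$|U_N^{s,t}F|^p\le U_N^{s,t}|F|^p$. The case $p=\infty$ is clear.

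(iii) We have $X^N_y(t)=y+\int_0^tg_s(X_y^N(s))\,ds+M_t$, where $M$ is a martingale
with $\E|M_T|^2\le C/N$. Apply the inequalities of Doob and Gronwall.
\end{proof}

Put
\[
u^N_s=U_N^{s,T}f,\qquad u_s=U^{s,T}f,\qquad \Delta_s=u_s^N-u_s.
\]
These functions are supported in a fixed ball and are Lipschitz in $(s,x)$ uniformly in $N$.
Almost everywhere, $(\pa_s+L^N_s)u^N=0$ and $(\pa_s+\La_s)u=0$. By part (i),
\begin{equation}\label{round}
|E_N(x)-\Delta_0(x)|\le C/N,\qquad x\in\Si.
\end{equation}
Finally, Taylor's formula gives, for smooth $F$,
\begin{equation}\label{taylor}
(L^N_t-\La_t)F=\frac1N\sum_k\la_k\,S_k\pa_k^2F,\qquad
S_kF(x)=\int_0^1(1-\tau)F(x+\tau v_k/N)\,d\tau .
\end{equation}
The operators $S_k$ commute with translations and derivatives, and do not increase
$L^p$ norms.

\section{Preliminaries: moduli of smoothness}
\label{secmod}

Fix a smooth even probability density $\phi$ supported in the unit ball, and let
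$\Phi_rF=r^{-m}\phi(\cdot/r)*F$. Mollification does not increase the moduli of $F$.

\begin{prop}\label{propmod}
Let $F\in L^p$, $1\le p\le\infty$, $0<r\le1$. Then
\begin{gather}
\|F-\Phi_rF\|_p+r\|D\Phi_rF\|_p+r\|\pa_r\Phi_rF\|_p+r^2\|D^2\Phi_rF\|_p\le C\om(F,r)_p,
\label{m1}\\
\|F-\Phi_rF\|_p+r^2\|D^2\Phi_rF\|_p\le C\om_2(F,r)_p. \label{m2}
\end{gather}
If $F$ is Lipschitz, then $\om_2(F,r)_p\le r\,\om(DF,r)_p$. If $\Psi$ is a bi-Lipschitz
map of $\R^m$, then
\begin{equation}\label{m3}
\om(F\circ\Psi,r)_p\le C\om(F,r)_p,
\end{equation}
with $C$ depending on the Lipschitz constants of $\Psi$ and $\Psi^{-1}$.
\end{prop}

\begin{proof}
Each function on the left of \eqref{m1}, with its power of $r$, has the form
$\int K(y)[F(x-ry)-F(x)]\,dy$ with a fixed smooth kernel $K$ supported in the unit ball.
The two kernels occurring in \eqref{m2} are even, so there the first difference can be
replaced by half of the second difference. The bound on $\om_2$ follows from
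\[
F(x+h)-2F(x)+F(x-h)=\int_0^1[DF(x+\tau h)-DF(x+\tau h-h)]h\,d\tau.
\]
Finally,
$\om(F\circ\Psi,r)_p\le2\|(F-\Phi_rF)\circ\Psi\|_p+r\|D((\Phi_rF)\circ\Psi)\|_p$.
A change of variables and \eqref{m1} give \eqref{m3}.
\end{proof}

The next estimate shares one derivative between two functions.

\begin{prop}\label{propshare}
Let $F$ be smooth and $G$ Lipschitz, both with compact support. For $1/p+1/q=1$ and
$0<\ep\le1$,
\[
|(\pa_kF,G)|\le C\Big(\|F\|_q\|G\|_p+\int_\ep^1\om(F,r)_q\,\om(G,r)_p\frac{dr}{r^2}
+\|DF\|_q\,\om(G,\ep)_p\Big).
\]
\end{prop}

\begin{proof}
Let $P(r)=(\pa_k\Phi_rF,\Phi_rG)$. Then $|P(1)|\le C\|F\|_q\|G\|_p$, and
\[
P'(r)=(\pa_k\Phi_rF,\pa_r\Phi_rG)-(\pa_r\Phi_rF,\pa_k\Phi_rG).
\]
By \eqref{m1}, $|P'(r)|\le Cr^{-2}\om(F,r)_q\,\om(G,r)_p$. Since $\phi$ is even,
\[
(\pa_kF,G)-P(\ep)=(\pa_kF,G-\Phi_\ep\Phi_\ep G),
\]
which is at most $C\|DF\|_q\,\om(G,\ep)_p$ in magnitude.
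\end{proof}

\section{Dynamic LLN: integral norms}
\label{secLp}

Let
\[
\Om_p(r)=\om_2(f,r)_p+\int_0^T\om_2(g_t,r)_p\,dt.
\]
This involves only the drift. The individual rates need not be better than Lipschitz.

\begin{theorem}\label{thLp}
Assume (L).

(i) For all $1\le p\le\infty$,
\[
\|E_N\|_p\le C\big(N^{-1}+\Om_p(N^{-1/2})\big).
\]

(ii) $\sum_{N\ge1}\|E_N\|_2^2\le C$. In particular, $\sum_NE_N(x)^2<\infty$ for
almost every $x$.

(iii) If $Df\in BV$ and $\int_0^T\|Dg_t\|_{BV}\,dt<\infty$, then $\|E_N\|_1\le C/N$.
\end{theorem}

\begin{proof}
(i) Put $\ep=N^{-1/2}$, $\bar g_t=\Phi_\ep g_t$ and $\bar f=\Phi_\ep f$. Let $\bar X_{s,t}$ be
the flow of $\bar g$, and let $\bar u_s=\bar f\circ\bar X_{s,T}$. The flow is smooth in $x$
and bi-Lipschitz uniformly in $N$, so $|D\bar u_s|\le C$. Differentiating the equation
of the flow twice and using Gronwall's lemma, we get
\begin{equation}\label{d2flow}
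|D^2\bar X_{s,t}|\le C\int_0^T|D^2\bar g_\tau|\circ\bar X_{s,\tau}\,d\tau .
\end{equation}
The chain rule, a change of variables and \eqref{m2} now give
\[
\|D^2\bar u_s\|_p\le C\Big(\|D^2\bar f\|_p+\int_0^T\|D^2\bar g_t\|_p\,dt\Big)
\le C\ep^{-2}\Om_p(\ep).
\]
We have
\[
(\pa_t+L^N_t)\bar u_t=(g_t-\bar g_t)\cdot D\bar u_t+(L^N_t-\La_t)\bar u_t.
\]
By \eqref{taylor} and \eqref{m2}, the $L^p$ norm of this function is at most
$C(\om_2(g_t,\ep)_p+\Om_p(\ep))$. Insert this into Duhamel's formula
\[
u^N_s-\bar u_s=U_N^{s,T}(f-\bar f)+\int_s^TU_N^{s,t}(\pa_t+L^N_t)\bar u_t\,dt,
\]
and use Proposition \ref{propchain}(ii). The same argument applies to $u_s$, with $\La_t$ in
place of $L_t^N$. Hence
\begin{equation}\label{close}
\|u^N_s-\bar u_s\|_p+\|u_s-\bar u_s\|_p\le C\Om_p(\ep),\qquad 0\le s\le T.
\end{equation}
Together with \eqref{round}, this proves (i).

(ii) By Plancherel's theorem,
\[
\om_2(F,N^{-1/2})_2^2\le C\int\min(1,|\xi|^2/N)^2|\hat F(\xi)|^2\,d\xi.
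\]
Since $\sum_{N\ge1}\min(1,a/N)^2\le2a$, we get
$\sum_N\om_2(F,N^{-1/2})_2^2\le C\|DF\|_2^2$. Apply this to $f$ and $g_t$, and use the
Cauchy--Schwarz inequality in $t$.

(iii) Use $\om_2(F,r)_1\le r\,\om(DF,r)_1\le Cr^2\|DF\|_{BV}$.
\end{proof}

\begin{remark}
For $p=\infty$ the bound holds at every $x$, because $\Delta_0$ is continuous.
Now $\Om_\infty(r)$ is $O(r)$ for Lipschitz data, $O(r^{1+\al})$ for $C^{1,\al}$ data
and $O(r^2)$ for $C^2$ data. So (i) contains the rates in $N$ of
\cite[Theorems 2.4.1 and 2.5.1]{KM}.
\end{remark}

\section{Dynamic LLN: individual initial states}
\label{secpoint}

Kinks are conveniently described by the following condition.

(DC) On $\Si$, the function $f$ and every coordinate of $g_t$ are differences of two
convex functions, measurable in $t$, with uniformly bounded Lipschitz constants.

Differences of Lipschitz convex functions on $\Si$ include all $C^{1,1}$ functions, and
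their class is closed under sums, products, maxima and minima; see \cite{Hartman}.
Inf-convolution extends a Lipschitz convex function from $\Si$ to $\R^m$, preserving
convexity and the Lipschitz constant. The Hessian of the extension is a measure, whose
mass on any fixed ball is controlled by that constant. Multiplying by a cutoff, we see
that Theorem \ref{thLp}(iii) applies under (DC).

\begin{theorem}\label{thpoint}
(i) Under (L), $\sqrt N\,E_N(x)\to0$ for almost every $x\in\Si$.

(ii) Under (L) and (DC), for all $K>0$,
\[
\operatorname{Leb}\{x\in\Si:\ \sup_NN|E_N(x)|>K\}\le C/K.
\]
Moreover, for each $\theta\in(0,1]$ we have $E_N(x)=O(N^{-(1+\theta)/2})$ outside a set
of zero $(m-1+\theta)$-dimensional Hausdorff measure.
\end{theorem}

\begin{proof}
Fix $x\in\Si$. Write $x_t=X_x(t)$, $Z_t=X^N_{x(N)}(t)-x_t$ and $Z^*=\sup_t|Z_t|$.
Then $Z^*\le2$, and $\E(Z^*)^2\le C/N$ by Proposition \ref{propchain}(iii). For a vector
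$a$ and measurable matrices $a_t$, all bounded by $C$, put
\[
R(r)=\sup_z|f(x_T+z)-f(x_T)-a\cdot z|+\int_0^T\sup_z|g_t(x_t+z)-g_t(x_t)-a_tz|\,dt.
\]
The suprema are over those $|z|\le r$ for which the arguments lie in $\Si$. We have
\[
\E Z_t=Z_0+\int_0^ta_s\E Z_s\,ds+\E\int_0^t[g_s(x_s+Z_s)-g_s(x_s)-a_sZ_s]\,ds.
\]
By Gronwall's lemma, $|\E Z_T|\le C(N^{-1}+\E R(Z^*))$. Therefore
\begin{equation}\label{pointwise}
|E_N(x)|\le C\big(N^{-1}+\E R(Z^*)\big).
\end{equation}

(i) The maps $X_{0,t}$ are bi-Lipschitz. By the theorems of Rademacher and Fubini, for
almost every $x$ the function $f$ is differentiable at $x_T$, and $g_t$ is differentiable
at $x_t$ for almost every $t$. Let $a$ and $a_t$ be these derivatives. Then $R(r)\le Cr$,
and $R(r)=o(r)$ by dominated convergence. So for every $\delta>0$ there is a number
$C_{\delta,x}$ such that $R(r)\le\delta r+C_{\delta,x}r^2$. Now \eqref{pointwise} gives
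$\limsup\sqrt N|E_N(x)|\le C\delta$.

(ii) Let $\psi$ be convex on $\R^m$, and let $b$ be a subgradient at $y$. We claim that
\begin{equation}\label{convex}
\sup_{|z|\le r}|\psi(y+z)-\psi(y)-b\cdot z|\le Cr^{2-m}|D^2\psi|(B(y,4r)).
\end{equation}
Poincar\'e's inequality, applied twice, gives an affine function $\ell$ with
\[
\int_{B(y,4r)}|\psi-\ell|\,dx\le Cr^2|D^2\psi|(B(y,4r)).
\]
The Lipschitz constant of a convex function on $B(y,2r)$ is at most $Cr^{-m-1}$ times its
$L^1$ norm on $B(y,4r)$; see \cite[Section 6.3]{EG}. Applied to $\psi-\ell$, this bounds
both the Lipschitz constant of $\psi-\ell$ and $|b-D\ell|$ by
$Cr^{1-m}|D^2\psi|(B(y,4r))$. This proves \eqref{convex}.

Extend the convex functions in (DC) to $\R^m$, and form $a$ and $a_t$ from their
subgradients of minimal norm at $x_T$ and $x_t$. Let $\nu$ and $\nu_t$ be the sums of the
measures $|D^2\psi|$, restricted to $B(0,10)$, over the convex functions representing
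$f$ and $g_t$ respectively. The measure
\[
\mu(A)=\nu(X_{0,T}(A))+\int_0^T\nu_t(X_{0,t}(A))\,dt
\]
has mass at most $C$ and does not depend on $x$. Since
$B(x_t,4r)\subset X_{0,t}(B(x,Cr))$, estimate \eqref{convex} shows that, for $r\le2$,
\[
R(r)\le Cr^{2-m}\mu(B(x,Cr))\le CM_\theta(x)r^{1+\theta},\qquad
M_\theta(x)=\sup_{r>0}\frac{\mu(B(x,r))}{r^{m-1+\theta}}.
\]
Thus, for every $x$,
\[
|E_N(x)|\le C(1+M_\theta(x))N^{-(1+\theta)/2}.
\]
By Vitali's covering lemma, the set $\{M_\theta>K\}$ is covered by balls with radii $r_i$
satisfying $\sum r_i^{m-1+\theta}\le C/K$. Both claims follow.
\end{proof}

\begin{remark}
The proof uses only the bounds $|\E Z_0|\le C/N$ and $\E|Z_0|^2\le C/N$ on the initial
state. So Theorem \ref{thpoint} also holds when the agents start independently with the
law $x$.
\end{remark}

\section{Dynamic LLN: random initial states}
\label{secrandom}

Let the initial state now be random, with a bounded probability density $\rho$ on $\Si$,
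extended by zero. The chain starts from the rounded state, and the bias is $(\rho,E_N)$.
Constants may depend on $\|\rho\|_\infty$. Define
\begin{align*}
A_p(r)&=r+\om(Df,r)_p+\int_0^T\om(Dg_t,r)_p\,dt,\\
B_q(r)&=\om(\rho,r)_q+\int_0^T\om(\dv g_t,r)_q\,dt.
\end{align*}

\begin{theorem}\label{thrandom}
Assume (L), and let $\rho$ be bounded. For $N\ge4$ and any $1\le p,q\le\infty$ with
$1/p+1/q=1$,
\begin{equation}\label{bilinear}
|(\rho,E_N)|\le\frac CN\Big(1+\int_{N^{-1/2}}^1\frac{A_p(r)B_q(r)}{r^2}\,dr\Big).
\end{equation}
Moreover,
\begin{equation}\label{endpoint}
|(\rho,E_N)|\le C\big(N^{-1}+N^{-1/2}B_1(N^{-1/2})\big).
\end{equation}
The constants depend on $f$ only through its sup norm, Lipschitz constant and support.
\end{theorem}

\begin{proof}
We keep the notation $\ep$, $\bar g$, $\bar X$, $\bar u$ from the proof of Theorem
\ref{thLp}, and write $A=A_p$, $B=B_q$. Since $\Om_p(\ep)\le\ep A(\ep)$, estimate
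\eqref{close} gives
\begin{equation}\label{close2}
\|\Delta_s\|_p+\|u^N_s-\bar u_s\|_p\le C\ep A(\ep).
\end{equation}

\emph{Step 1: regularity of the transported density and observable.}
Let $\bar\rho$ solve $\pa_s\bar\rho+\dv(\bar g\bar\rho)=0$ with $\bar\rho_0=\Phi_\ep\rho$.
Then $\bar\rho_s$ is smooth, is supported in a fixed ball, and equals $F_1e^{-F_2}$, where
\[
F_1=(\Phi_\ep\rho)\circ\bar X_{s,0},\qquad
F_2=\int_0^s(\Phi_\ep\dv g_t)\circ\bar X_{s,t}\,dt .
\]
We have $|D\bar X_{s,t}|\le C$, and $|D^2\bar X_{s,t}|\le C/\ep$ by \eqref{d2flow}. The
functions $\rho$ and $\dv g_t$ are bounded. Hence the chain rule, \eqref{m1} and \eqref{m3}
show that $F=F_1$ and $F=F_2$ satisfy, for $r\le1$,
\begin{equation}\label{dens}
\|F\|_\infty+\ep\|DF\|_\infty\le C,\qquad
\ep\|DF\|_q+\ep^2\|D^2F\|_q\le CB(\ep),\qquad
\om(F,r)_q\le CB(r).
\end{equation}
Then \eqref{dens} holds for $F=\bar\rho_s$ as well. Here, in a product of two first
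derivatives, one factor is estimated in $L^q$ and the other in $L^\infty$.

The matrix $D\bar X_{s,t}$ solves a linear equation with the bounded coefficient
$(D\bar g_t)\circ\bar X_{s,t}$. Comparing its solutions at $x$ and $x+h$ by Gronwall's
lemma, and using \eqref{m3}, we find
\[
\om(D\bar X_{s,T},r)_p\le C\int_s^T\om((D\bar g_t)\circ\bar X_{s,t},r)_p\,dt\le CA(r).
\]
Both factors in $D\bar u_s=((D\bar f)\circ\bar X_{s,T})\,D\bar X_{s,T}$ are bounded, so
\begin{equation}\label{obs}
\om(D\bar u_s,r)_p\le CA(r),\qquad r\le1.
\end{equation}

\emph{Step 2: duality.}
The function $\Delta$ is Lipschitz, $\Delta_T=0$, and almost everywhere
\[
\pa_s\Delta=-g\cdot D\Delta-(L^N_s-\La_s)u^N.
\]
Differentiating $(\bar\rho_s,\Delta_s)$ in $s$ and integrating by parts, we obtain
\[
(\bar\rho_0,\Delta_0)=\int_0^T\Big[-\big(\dv(\bar\rho(g-\bar g)),\Delta\big)
+\big(\bar\rho,(L^N_s-\La_s)u^N\big)\Big]ds .
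\]
For smooth $F$, formula \eqref{taylor} gives
\[
\big(\bar\rho,(L^N_s-\La_s)F\big)=-\frac1N\sum_k\big(\pa_k(\la_k\bar\rho),S_k\pa_kF\big).
\]
By mollification this extends to Lipschitz $F$, and so to $F=u^N_s$. Consequently,
\begin{align}
(\rho,\Delta_0)={}&(\rho-\Phi_\ep\rho,\Delta_0)
-\int_0^T\big(\dv(\bar\rho(g-\bar g)),\Delta\big)\,ds\nonumber\\
&-\frac1N\sum_k\int_0^T\big(\bar\rho\,\pa_k\la_k,S_k\pa_ku^N\big)\,ds
-\frac1N\sum_k\int_0^TJ_k\,ds,\label{identity}
\end{align}
where $J_k=(\la_k\pa_k\bar\rho,S_k\pa_ku^N)$.

Since $|g-\bar g|\le C\ep$, estimates \eqref{dens} and \eqref{m1} give
\[
\|\dv(\bar\rho_s(g_s-\bar g_s))\|_q\le C\big(B(\ep)+\om(\dv g_s,\ep)_q\big).
\]
By \eqref{close2}, the first two terms on the right of \eqref{identity} are therefore
at most $C\ep A(\ep)B(\ep)$ in magnitude. The third is $O(1/N)$, because its factors are
bounded and supported in a fixed ball. Taking \eqref{round} into account, we arrive at
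\begin{equation}\label{reduced}
|(\rho,E_N)|\le\frac CN\Big(1+\frac{A(\ep)B(\ep)}{\ep}+\sup_{k,s}|J_k|\Big).
\end{equation}
For $p=\infty$ and $q=1$ we have $A(\ep)\le C$ and
$|J_k|\le C\|D\bar\rho_s\|_1\le CB(\ep)/\ep$. This proves \eqref{endpoint}.

\emph{Step 3: sharing the last derivative.}
Write $u^N=(u^N-\bar u)+\bar u$ and integrate by parts in the first summand:
\[
J_k=-\big(\pa_k(\la_k\pa_k\bar\rho),S_k(u^N-\bar u)\big)+(\pa_k\bar\rho,G),\qquad
G=\la_kS_k\pa_k\bar u.
\]
By \eqref{dens} and \eqref{close2}, the first term is at most
$C\ep^{-2}B(\ep)\cdot\ep A(\ep)$ in magnitude. The function $G$ is bounded and supported in
a fixed ball. By \eqref{obs} and the Lipschitz continuity of $\la_k$, it satisfies
$\om(G,r)_p\le CA(r)$. Proposition \ref{propshare} and \eqref{dens} now yield
\[
|J_k|\le C\Big(1+\int_\ep^1\frac{A(r)B(r)}{r^2}\,dr+\frac{A(\ep)B(\ep)}{\ep}\Big).
\]
Finally, $A$ and $B$ are nondecreasing and $2\ep\le1$, so
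\[
\frac{A(\ep)B(\ep)}{\ep}\le2\int_\ep^{2\ep}\frac{A(r)B(r)}{r^2}\,dr.
\]
Thus \eqref{reduced} implies \eqref{bilinear}.
\end{proof}

To state the consequences, put
\[
\Ga_N(\gamma)=
\begin{cases}
N^{-(1+\gamma)/2},&\gamma<1,\\
N^{-1}\log N,&\gamma=1,\\
N^{-1},&\gamma>1.
\end{cases}
\]

\begin{theorem}\label{thclasses}
Assume (L), let $\rho$ be bounded, and let $N\ge4$.

(i) If $f\in H^{3/2}$, $\int_0^T\|g_t\|_{H^{3/2}}\,dt<\infty$ and $\rho\in H^{1/2}$, then
$|(\rho,E_N)|\le C/N$.

(ii) Let $0<\al,\be\le1$. Suppose that $f$ and $g_t$ are bounded in $C^{1,\al}$, that
$\dv g_t$ is bounded in $C^{0,\be}$ (which is automatic for $\be=\al$), and that
$\rho\in BV$. Then $|(\rho,E_N)|\le C\,\Ga_N(\al+\be)$.

(iii) The Wasserstein distance $W_1$ between the laws of the chain and of the kinetic
trajectory at time $T$ is $o(N^{-1/2})$. If $\rho\in BV$ and
$\int_0^T\|\dv g_t\|_{BV}\,dt<\infty$, it is at most $C/N$.
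\end{theorem}

\begin{proof}
(i) By Plancherel's theorem,
\[
\int_0^1\om(F,r)_2^2\,\frac{dr}{r^2}
\le C\iint\min(r^{-2},|\xi|^2)|\hat F(\xi)|^2\,dr\,d\xi\le C\|F\|_{H^{1/2}}^2.
\]
By Minkowski's inequality in $t$, the functions $A_2(r)/r$ and $B_2(r)/r$ belong to
$L^2(0,1)$. Apply \eqref{bilinear} with $p=q=2$.

(ii) Apply \eqref{bilinear} with $A_\infty(r)\le Cr^\al$ and $B_1(r)\le Cr^\be$.

(iii) Up to an additive constant, each $1$-Lipschitz function on $\Si$ has an extension
with fixed bounds on its support, sup norm and Lipschitz constant. By Kantorovich duality,
the right side of \eqref{endpoint} bounds $W_1$. Translations are continuous in $L^1$, so
$B_1(r)\to0$ as $r\to0$. Under the $BV$ assumptions, $B_1(r)\le Cr$.
\end{proof}

\begin{remark}
The order $1/N$ in (iii) is optimal for every model. One of the two laws lives on a
lattice of step $1/N$ and the other has a bounded density, so their distance is at least a
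positive multiple of $1/N$.
\end{remark}

\section{Lower bounds: a four-state model}
\label{seclower}

In the following examples the observable is linear and the initial density is smooth.
The loss of accuracy is thus caused by the rates alone.

\begin{theorem}\label{thlower}
Let $d=4$. There are $T>0$, a linear $f$ and a probability density
$\rho\in C_c^\infty(\operatorname{int}\Si)$ with the following properties. In each case $Q$
is time-homogeneous and Lipschitz, $c>0$ is a constant, and $N$ is sufficiently large.

(i) For $0<\al\le\be$ with $\al+\be\le1$, there is $Q\in C^{1,\al}$ such that
$\dv g\in C^{0,\be}$ and
\[
|(\rho,E_N)|\ge c\,\Ga_N(\al+\be).
\]

(ii) For $0<\al<1$, there is $Q\in C^{1,\al}$ such that $\|E_N\|_1\ge cN^{-(1+\al)/2}$.

(iii) There is $Q$ satisfying (DC) such that $E_N(x)\ge cN^{-1/2}$ for all $x$ in a
two-dimensional square.
\end{theorem}

\begin{proof}
Write $x=(z,y,w)$ and take $f(x)=w$ on $\Si$. The coordinate $z$ is a clock that switches on
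three stages in turn. The first makes the density of $y$ rough, the second adds noise to
$y$ without any drift, and the third records a rough function of $y$ in $w$.

\emph{Step 1: the model.}
Let $I=(1/8,1/4)$. Choose $T>0$ and nondegenerate closed intervals $I_0,\dots,I_3$ such
that $I_0,I_1,I_2,I_3,I_0+T$ are disjoint and lie in $I$ in this order. Let $\sigma$ be a
smooth probability density supported in $I_0$, and put
$\rho(x)=\sigma(z)\sigma(y)\sigma(w)$. Choose nonzero smooth functions $\chi_i:\R\to[0,1]$
supported in $I_i$, $i=1,2,3$. Choose also a smooth $\vartheta:\R\to[0,1]$ that equals $0$
to the left of $I_1$ and $1$ to the right of it. We arrange that $\chi_1=1$ on the support
of $\vartheta'$.

For part (i) put
\[
H(y)=\eta\sum_{j\ge1}2^{-j(1+\be)}\sin(2^jy),\qquad
h(y)=\frac12+\frac12\sum_{j\ge1}2^{-j(1+\al)}\cos(2^jy).
\]
As $\al,\be\in(0,1)$, these lacunary series satisfy $H\in C^{1,\be}$ and $h\in C^{1,\al}$.
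Also $0\le h\le1$. Define
\[
\psi=(\mathrm{id}+H)^{-1},\qquad \psi_z=\mathrm{id}+\vartheta(z)(\psi-\mathrm{id}),\qquad
a(z,y)=\vartheta'(z)(\psi-\mathrm{id})(\psi_z^{-1}(y)).
\]
Fix $\eta>0$ so small that all these maps are well defined, $|a|\le1$, and
$\psi_z(I_0)\subset I$ for all $z$. By the inverse function theorem, $a\in C^{1,\be}$.

For a parameter $K\ge0$ consider the following jumps and rates $\la$:
\[
\begin{array}{ll}
z\to z+1/N: & 1,\\
y\to y\pm1/N: & \chi_1(z)\pm\frac12a(z,y)+K\chi_2(z),\\
w\to w+1/N: & \chi_3(z)h(y).
\end{array}
\]
They are nonnegative. Multiply them by a smooth cutoff $0\le\zeta\le1$ that equals $1$ on
$I^3$ and is supported in the interior of $\Si$. Dividing each rate by the frequency of the
departure state, we get a $Q$-matrix of class $C^{1,\al}$. Its drift
$g=\zeta\cdot(1,a,\chi_3h)$ does not depend on $K$, and $\dv g\in C^{0,\be}$.

The kinetic trajectory from $(z,y,w)\in I_0^3$ has first coordinate $z+t$ and second
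coordinate $\psi_{z+t}(y)$. Its third coordinate increases to $w+\kappa h(\psi(y))$, where
$\kappa=\int\chi_3<T$. These trajectories stay in a compact subset of $I^3$.

\emph{Step 2: the bias.}
Start the chain from $x(N)$ with $x\in I_0^3$. Proposition \ref{propchain}(iii) and
Chebyshev's inequality show that, with probability $1-O(1/N)$, it stays in $I^3$ until time
$T$ and its clock has passed $I_3$ by then. Here and below the constants in $O(1/N)$ may
depend on $K$.

Couple the chain with the one on $\R^3$ without the cutoff, so that they agree until the
exit from $I^3$, and let the latter run forever. The clock of the latter spends independent
exponential times of mean $1/N$ at the points $n/N$. So the expected increase of its third
coordinate after any stopping time is at most
\[
\kappa_N=N^{-1}\sum_n\chi_3(n/N)=\kappa+O(1/N).
\]
Apply this at the minimum of $T$ and the exit time. It follows that the expectation of $w$
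at time $T$ differs by $O(1/N)$ from the expected final value of $w$ in the chain without the
cutoff.

In that chain let $Y$ be the second coordinate after the clock has passed $I_1$, and let $V$
be its displacement while the clock is in $I_2$. The law of $Y$ does not depend on $K$.
The variable $V$ is symmetric and independent of $Y$, and its characteristic function is
\[
\varphi_N(\xi)=\prod_n\big[1+2K\chi_2(n/N)(1-\cos(\xi/N))\big]^{-1}.
\]
The holding times in $I_3$ are independent of $Y+V$. Putting $h_N(y)=\E h(y+V)$, we obtain,
uniformly in $x\in I_0^3$,
\begin{equation}\label{exact}
E_N(x)=\kappa\big[\E_xh_N(Y)-h(\psi(y))\big]+O(1/N).
\end{equation}

For $a_n\ge0$ with sum $s$ we have $s/(1+s)\le1-\prod(1+a_n)^{-1}\le s$. Hence, for $K\ge1$
and large $N$,
\begin{equation}\label{mult}
0\le1-\varphi_N(\xi)\le CK\xi^2/N,\qquad
1-\varphi_N(\xi)\ge cK\xi^2/N\quad\text{if }K\xi^2\le N,
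\end{equation}
with $c,C$ independent of $K$. Moreover,
\begin{equation}\label{series}
h(y)-h_N(y)=\frac12\sum_{j\ge1}2^{-j(1+\al)}(1-\varphi_N(2^j))\cos(2^jy).
\end{equation}

\emph{Step 3: proof of (i).}
Write $\Ga_N=\Ga_N(\al+\be)$. The function $h_N$ is an average of translates of $h$, so its
$C^{1,\al}$ norm is bounded independently of $K$ and $N$. Apply Theorem \ref{thclasses}(ii)
to the model with $K=0$ and the observable $\zeta(x)h_N(y)$. In that model the second
coordinate at time $T$ equals $Y$ with probability $1-O(1/N)$. Hence
\begin{equation}\label{stage1}
\Big|\int\rho(x)\,\E_xh_N(Y)\,dx-\int\sigma(y)h_N(\psi(y))\,dy\Big|\le C_0\Ga_N,
\end{equation}
where $C_0$ does not depend on $K$.

Let $\tilde\sigma=\sigma\circ(\mathrm{id}+H)$. By \eqref{series} and a change of variables,
\[
\Theta_N:=\int\sigma(y)(h-h_N)(\psi(y))\,dy
=\frac12\sum_{j\ge1}2^{-j(1+\al)}(1-\varphi_N(2^j))\,b_j,
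\]
where
\[
b_j=\int\tilde\sigma(y)\Big(1+\eta\sum_{i\ge1}2^{-i\be}\cos(2^iy)\Big)\cos(2^jy)\,dy.
\]
Since $\tilde\sigma\in C^1_c$, its Fourier transform is $O(1/|\xi|)$. Also
$|2^i\pm2^j|\ge2^{j-1}$ for $i\ne j$. Therefore
\[
b_j=\frac\eta2\,2^{-j\be}\int\tilde\sigma\,dy+O(2^{-j}).
\]
As $\be<1$, there are $c>0$ and $j_0$, independent of $K$ and $N$, such that
$b_j\ge c2^{-j\be}$ for $j\ge j_0$. All terms of $\Theta_N$ with $j\ge j_0$ are thus
nonnegative, and \eqref{mult} gives
\[
\Theta_N\ge\frac{cK}{N}\sum_{j\ge j_0,\ K4^j\le N}2^{j(1-\al-\be)}-\frac{CK}{N}.
\]
Let $N$ be large, depending on $K$. If $\al+\be<1$, the last term of the sum contributes at
least $c(K/N)^{(1+\al+\be)/2}$. If $\al+\be=1$, the sum has at least $c\log N$ terms, all
equal to one. In both cases
\[
\Theta_N\ge c_1K^{1/2}\Ga_N-O(1/N),
\]
with $c_1>0$ independent of $K$. Combining this with \eqref{exact} and \eqref{stage1}, we get
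\[
-(\rho,E_N)\ge\kappa\,(c_1K^{1/2}-C_0)\,\Ga_N-O(1/N).
\]
Fix $K\ge1$ with $c_1K^{1/2}\ge2C_0$. Since $N\Ga_N\to\infty$, part (i) follows.

\emph{Step 4: proofs of (ii) and (iii).}
Remove the first stage by setting $\chi_1=0$ and $H=0$, and take $K=1$. Now $Y$ is the
rounded initial value of $y$, and \eqref{exact} becomes
\[
E_N(x)=\kappa\,(h_N-h)(y)+O(1/N),\qquad x\in I_0^3.
\]
For (ii) choose $j$ with $N/4<4^j\le N$. Since $\sigma$ is smooth,
\[
\int\sigma(y)\cos(2^iy)\cos(2^jy)\,dy=\tfrac12\delta_{ij}+O(4^{-j})
\]
uniformly in $i$. By \eqref{series} and \eqref{mult},
\[
\|\rho\|_\infty\|E_N\|_1\ge\Big|\int\rho(x)\cos(2^jy)E_N(x)\,dx\Big|
\ge c2^{-j(1+\al)}-O(1/N).
\]
This proves (ii), because $\al<1$.

For (iii) take instead $h(y)=\min(1,|y-y_*|)$ with $y_*\in I_0$. Then (DC) holds, and the
derivation of \eqref{exact} is unchanged. On the square $I_0\times\{y_*\}\times I_0$,
\[
E_N(x)=\kappa\,\E\min(1,|V|)+O(1/N).
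\]
Since $\varphi_N(\sqrt N\xi)\to\exp(-\xi^2\int\chi_2)$, the variable $\sqrt NV$ has a
nondegenerate Gaussian limit. Hence
\[
\E\min(1,|V|)\ge N^{-1/2}\P(\sqrt N|V|\ge1)\ge cN^{-1/2}. \qedhere
\]
\end{proof}

\begin{remark}
For $\al=\be=1/2$ the drift in (i) lies in $H^s$ for every $s<3/2$, and the bias has exact
order $N^{-1}\log N$. So the Sobolev index in Theorem \ref{thclasses}(i) cannot be lowered.
Part (ii) with small $\al$ shows that under (L) alone no exponent above $1/2$ is possible
for $\|E_N\|_1$. Part (iii) shows that the exceptional set of codimension one allowed by
Theorem \ref{thpoint} can occur.
\end{remark}

\section{Dynamic LLN: a principal with a bounded budget}
\label{secprin}

Let the rates $Q(x,b)$ depend on the control $b$ of a best response principal, as in
\cite[Section 2.6]{KM}. The agents use $Q(x,b^*(x,N))$, and the kinetic equation uses
$Q(x,b^*(x))$.

\begin{prop}
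Let $Q$ be bounded and Lipschitz in $(x,b)$, let $b^*(x)$ and $f$ be Lipschitz, and let
$|b^*(x,N)-b^*(x)|\le\delta_N$. Then, uniformly in $x$, the bias differs by at most
$C\delta_N$ from the bias of the model with the rates $Q(x,b^*(x))$.
\end{prop}

\begin{proof}
Let $u^N$ correspond to the rates $Q(x,b^*(x))$. By Proposition \ref{propchain}(i), the two
generators applied to $u^N_s$ differ by at most $C\delta_N$. The claim follows from Duhamel's
formula.
\end{proof}

As an example take the inspection and corruption model of \cite[Section 2.9]{KM}. Strategy
$j$ earns $R_j=r_j-\pi(b)F_j$, where $F_j>0$ is a fine and $\pi(b)$ is the probability of
detection under the budget $b$. The agents imitate at the rates $Q_{ij}=x_j(R_j-R_i)^+$, and
the principal maximizes $-b-\varkappa\sum_jx_jR_j$, with $\varkappa>0$. Assume that
$\pi\in C^3(0,\infty)$, $\pi''<0$, $\pi'(0+)=\infty$ and $\pi'(\infty)=0$. Then the
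unconstrained best response
\[
\hat b(x)=(\pi')^{-1}\Big(\frac1{\varkappa\sum_jx_jF_j}\Big)
\]
is of class $C^2$. If the budget is limited by $b_{\max}>0$, the best response is
$b^*=\min(\hat b,b_{\max})$, and $\delta_N=0$. The drift $g_j=x_j\sum_ix_i(R_j-R_i)$ now in
general has a kink, and \cite[Theorem 2.6.1]{KM} gives the rate $N^{-1/2}$.

However, $\pi(b^*)=\min(\pi(\hat b),\pi(b_{\max}))$, so (DC) holds for any $f\in C^2$. By
Theorems \ref{thLp} and \ref{thpoint}, the bias is $O(1/N)$ in the mean and for almost every
initial state. No condition on how the trajectories meet the kink is needed.

\section{Notes and complements}
\label{secnotes}

1. \emph{Rates in the dynamic LLN.}
The approximation of trajectories for Lipschitz rates, with error of order $N^{-1/2}$, goes
back to Kurtz \cite{Kurtz70,Kurtz78}; Proposition \ref{propchain}(iii) is his argument. The
rate $1/N$ for expectations was obtained for smooth rates by Kolokoltsov \cite{Ko12}, and
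for drifts with a Lipschitz derivative by Gast \cite{Gast}. The next term of the expansion is
found in \cite{GVH}. Intermediate uniform rates for $C^{1,\al}$ data are pointed out in
\cite[Section 2.5]{KM}. For optimal control with Lipschitz data, Cecchin \cite{Cecchin}
proves the rate $N^{-1/2}$, together with a Lipschitz bound analogous to Proposition
\ref{propchain}(i).

All these estimates are uniform in the initial state. The proof of Theorem \ref{thLp}(i) is
the mollification argument of \cite[Theorem 2.5.1]{KM}, carried out in $L^p$. We have not
found the estimates for typical and random initial states, or the threshold $3/2$, in the
literature.

2. \emph{Nonsmooth drifts.}
Fluctuation limits for Lipschitz rates, expressed through directional derivatives, are due to
Mandelbaum, Massey and Reiman \cite{MMR}. They suggest that the term of order $N^{-1/2}$
vanishes when the drift is differentiable along the trajectory, which is the idea behind
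Theorem \ref{thpoint}(i). Gast, Gaujal and Yan \cite{GGY} study the stationary regime of
restless bandits, where the drift is piecewise affine. They obtain exponential convergence for
a global attractor that is not on a kink, and an example with the rate $N^{-1/2}$ for one
that is. Part (iii) of Theorem \ref{thlower} is a finite-horizon version of that phenomenon.

3. \emph{Numerical analysis.}
The forward equation of the chain resembles an upwind scheme of step $1/N$. For such schemes
the order $1/2$ is known in Wasserstein distances for one-sided Lipschitz velocities
\cite{DLV}, and in a logarithmic transport distance for Sobolev velocities \cite{SS}. Remark
1.1 of \cite{DLV} notes that additional smoothness of the solution should be used to reach
first order in $W_1$. Theorem \ref{thclasses}(iii) is a statement of this kind in our setting.

Pairing a Lipschitz bound with a $BV$ bound to get first order in a weak norm is an idea of
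Nessyahu and Tadmor \cite{NT}. Besov regularity as the measure of accuracy of difference
schemes is developed in \cite{BTW}. Identity \eqref{identity} is a duality argument of
Aubin--Nitsche type, and the splitting by scales in Proposition \ref{propshare} is standard
in harmonic analysis. The square summability in Theorem \ref{thLp}(ii) reflects the
quantitative differentiability of Lipschitz functions \cite{Dorronsoro}.

4. \emph{Scope.}
We have not treated countable state spaces, discontinuous rates, infinite horizons or
forward-looking principals. In the first case a substitute for Lebesgue measure on the initial
states would be needed. In the other three the dynamics may concentrate that measure on thin
sets, and the bound of Proposition \ref{propchain}(ii) is then no longer available.

\begin{thebibliography}{99}

\bibitem{BTW} P. Brenner, V. Thom\'ee and L. B. Wahlbin. Besov Spaces and Applications to
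Difference Methods for Initial Value Problems. Lecture Notes in Math. 434, Springer, 1975.

\bibitem{Cecchin} A. Cecchin. Finite state $N$-agent and mean field control problems.
arXiv:2010.11569.

\bibitem{DLV} F. Delarue, F. Lagouti\`ere and N. Vauchelet. Convergence order of upwind type
schemes for transport equations with discontinuous coefficients. arXiv:1602.05746.

\bibitem{Dorronsoro} J. R. Dorronsoro. A characterization of potential spaces.
Proc. Amer. Math. Soc. 95 (1985), 21--31.

\bibitem{EG} L. C. Evans and R. F. Gariepy. Measure Theory and Fine Properties of Functions.
CRC Press, 1992.

\bibitem{Gast} N. Gast. Expected values estimated via mean-field approximation are
$1/N$-accurate. Proc. ACM Meas. Anal. Comput. Syst. 1:1 (2017).

\bibitem{GGY} N. Gast, B. Gaujal and C. Yan. Exponential convergence rate for the asymptotic
optimality of Whittle index policy. arXiv:2012.09064.

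\bibitem{GVH} N. Gast and B. Van Houdt. A refined mean field approximation.
Proc. ACM Meas. Anal. Comput. Syst. 1:2 (2017).

\bibitem{Hartman} P. Hartman. On functions representable as a difference of convex functions.
Pacific J. Math. 9 (1959), 707--713.

\bibitem{Ko12} V. N. Kolokoltsov. Nonlinear Markov games on a finite state space (mean-field
and binary interactions). Int. J. Statist. Probab. 1:1 (2012), 77--91.

\bibitem{KM} V. N. Kolokoltsov and O. A. Malafeyev. Multi-agent interaction and nonlinear
Markov games. arXiv preprint, November 2019. Draft of Part I of \emph{Many Agent Games in
Socio-economic Systems}, Springer, 2019.

\bibitem{Kurtz70} T. G. Kurtz. Solutions of ordinary differential equations as limits of pure
jump Markov processes. J. Appl. Probab. 7 (1970), 49--58.

\bibitem{Kurtz78} T. G. Kurtz. Strong approximation theorems for density dependent Markov
chains. Stochastic Process. Appl. 6 (1978), 223--240.

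\bibitem{MMR} A. Mandelbaum, W. A. Massey and M. I. Reiman. Strong approximations for
Markovian service networks. Queueing Systems 30 (1998), 149--201.

\bibitem{NT} H. Nessyahu and E. Tadmor. The convergence rate of approximate solutions for
nonlinear scalar conservation laws. SIAM J. Numer. Anal. 29 (1992), 1505--1519.

\bibitem{SS} A. Schlichting and C. Seis. Convergence rates for upwind schemes with rough
coefficients. arXiv:1606.09156.

\bibitem{Stein} E. M. Stein. Singular Integrals and Differentiability Properties of Functions.
Princeton University Press, 1970.

\end{thebibliography}

\end{document}
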